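# Tube Radii and Conservativeness in Fixed-Gain Tube Model Predictive Control: Sharp Horizon Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tube-based guaranteed cost controller of Massera, Terra and Wolf summarizes multiplicative uncertainty by one radius per prediction step. We determine how much of the set of robustly feasible plans can be retained with $m$ radii, for fixed gains and symmetric polyhedral constraints. For fixed $m$ and each horizon $N$, there is a system with $m+1$ states and one uncertain parameter on which every safe convex stagewise formulation loses a factor of order $N^{1/(2m+1)}$. If the tube must be valid at every scale, as in that controller, the order becomes $(N/\log N)^{1/(2m)}$. Linear recursions attain both orders under an $\ell_1$ small-gain condition, with constants that depend on $m$, the system order, the number of uncertainty blocks and the small-gain margin. In particular, the best worst-case order for one scalable radius is $\sqrt{N/\log N}$, and giving up scale invariance reduces it to $N^{1/3}$.

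## I. INTRODUCTION

Model predictive control (MPC) chooses its input by optimizing a plan over a horizon of $N$ steps. When the model is uncertain, the plan must respect the constraints for every admissible realization. The exact min-max problem [3] grows exponentially with $N$, so practical controllers optimize over an inner approximation of the feasible set.

Tube MPC builds this approximation from cross-sections described by a few variables, which we call radii. Rigid tubes [4] have none, homothetic tubes [5] have one, and elastic tubes [6] have one per facet. For multiplicative uncertainty, Raković and Cheng [7] and Parsi et al. [9] use homothetic polytopes and ellipsoids. Schwenkel et al. [8] bound the error by a scalar system and note that several scalings can reduce conservativeness. At the other extreme, the controller of [2] tightens each constraint using the entire past of the plan.

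Massera et al. [1] proposed the tube-based guaranteed cost MPC (T-GCMPC). Its single radius obeys a second order cone recursion driven by the nominal plan, and its tube is valid at every scale. They suggest polytopic cross-sections and a quadratic programming formulation as future work. This raises the question of how much can be gained from a better cross-section, a better recursion or more radii.

A single invariant ellipsoid is known to bound peak gains poorly [10], but this does not limit other shapes. Lower bounds for extended formulations [12], including those that involve treewidth [11], bound the size of a formulation. They do not apply when each stage may be arbitrarily complex and only the link between stages is narrow. We are not aware of an earlier sharp bound in this setting.

In this paper, the loss of a formulation is the factor by which the exact fixed-gain set of plans must be shrunk to fit inside it. For fixed $m$, we obtain three results:

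1. Every safe convex formulation with $m$ radii loses $\Omega(N^{1/(2m+1)})$ on a system of order $m+1$ that depends on $N$. Cross-sections and recursions may be arbitrary and time-varying.
2. If the tube is valid at every scale, the bound becomes $\Omega((N/\log N)^{1/(2m)})$.
3. Both orders, including the logarithm, are attained on all systems of bounded order with a bounded number of uncertainty blocks and a fixed $\ell_1$ small-gain margin.

Section II gives the definitions and auxiliary inequalities. Section III proves the lower bounds, and Section IV constructs the matching formulations. Section V works out an example, and Section VI concludes.

## II. PRELIMINARY RESULTS

We use the model of [1] with symmetric constraints:

$$
\begin{aligned}
x_{k+1}&=Ax_k+B^uu_k+\sum_{i=1}^sB_i\Delta_{k,i}y_{k,i},\qquad \|\Delta_{k,i}\|\le1,\\
y_{k,i}&=C_ix_k+D_iu_k,\qquad \|H_xx_k+H_uu_k\|_\infty\le1,
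\end{aligned}\tag{1}
$$

where $x_k\in\mathbb R^n$. Unmarked norms are Euclidean or spectral, logarithms are binary, and intervals consist of integers.

### A. Plans and Tube Formulations

The gains $K$ and $K_R$ are part of the data. As in [1], we split $x_k=z_k+e_k$ and apply

$$u_k=-Kz_k+\nu_k-K_Re_k,\qquad z_{k+1}=\bar Az_k+B^u\nu_k,\qquad z_0=x_0,$$

where $\bar A=A-B^uK$. The nominal outputs are

$$\bar y_{k,i}=(C_i-D_iK)z_k+D_i\nu_k,\qquad \bar h_k=(H_x-H_uK)z_k+H_u\nu_k .$$

With $A_R=A-B^uK_R$, $C_i^R=C_i-D_iK_R$ and $H=H_x-H_uK_R$, System (1) becomes

$$e_{k+1}=A_Re_k+\sum_iB_i\Delta_{k,i}y_{k,i},\quad y_{k,i}=\bar y_{k,i}+C_i^Re_k,\quad \|\bar h_k+He_k\|_\infty\le1. \tag{2}$$

A *plan* is a vector $(x_0,\nu_0,\dots,\nu_{N-1})$, continued by $\nu_k=0$ for $k\ge N$. Let $\mathbb P$ be the set of plans that satisfy the constraints for all uncertainties and all $k\ge0$. Let $\mathbb P_N\supseteq\mathbb P$ be the set of plans that do so for $k\le N$.

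**Definition 1.** A *formulation with $m$ radii* is a sequence of convex sets $\mathbb S_0,\dots,\mathbb S_{N-1}$. Its set $\mathbb T$ of accepted plans consists of those for which there are $\alpha_0,\dots,\alpha_N\in\mathbb R^m$ with

$$(z_k,\nu_k,\alpha_k,\alpha_{k+1})\in\mathbb S_k,\qquad 0\le k<N. \tag{3}$$

It is *safe* if $\mathbb T\subseteq\mathbb P_N$. It *has loss* $\kappa\ge1$ if $\mathbb P\subseteq\kappa\mathbb T$.

The sets $\mathbb S_k$ may depend on the system and on $N$, and they include any initial or terminal conditions. Variables used in only one stage, such as multipliers, are projected out and are not counted. Free tube centers, if present, count as radii.

**Definition 2.** A formulation is *scalable* if there are convex cones $\mathbb K_k\supseteq\mathbb S_k\cup\{0\}$ and sublinear functions $\varphi_k$ such that, for $1\le k\le N$:

- (i) every solution of (3) satisfies $\varphi_k(\alpha_k)\le1$;
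- (ii) if $(z_j,\nu_j,\alpha_j,\alpha_{j+1})\in\mathbb K_j$ for all $j<k$, then $\|He_k\|_\infty\le\varphi_k(\alpha_k)$ for all uncertainties.

The T-GCMPC with $K_R=K$ is scalable with one radius. Its cones are given by

$$\alpha_{k+1}\ge\Big(a_\alpha\alpha_k^2+\sum_ia_{\sigma_i}\sigma_{k,i}^2\Big)^{1/2},\qquad \sigma_{k,i}\ge\|\bar y_{k,i}\|+\|C_i^RE_R^{-1/2}\|\alpha_k, \tag{4}$$

with $\alpha_0=0$, where $E_R$ defines its ellipsoid. Here $\varphi_k(\alpha)=h\alpha$, and $h$ is the largest row norm of $HE_R^{-1/2}$.

### B. Small-Gain Condition

For $t\ge1$, let $G_{ij}(t)=\|C_i^RA_R^{t-1}B_j\|$.

**Assumption 1.** The matrices $\bar A$ and $A_R$ are Schur stable, and $\sum_tG(t)$ has spectral radius at most $\gamma<1$.

**Remark 1.** This is a condition of the type used in $\ell_1$ robust control [13]. For stable gains and scalar $y_{k,i}$, it holds whenever an invariant level set of [1] exists with the uncertainty enlarged by $1/\gamma$. Indeed, that set contains every error reachable with disturbance blocks of norm at most $1/\gamma$, and it satisfies $|C_i^Re|\le1$. Hence the row sums of $\sum_tG(t)$ are at most $\gamma$.

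### C. Auxiliary Inequalities

The first lemma gives the barycentric spanners of [14]. In the second, part (a) is a Nikolskii-type inequality in the spirit of [15], and part (b) rests on the bound of Boyd and Doyle [16].

**Lemma 1.** Every finite nonempty family in a space of dimension at most $d$, where $d\ge1$, has a *spanner*. This is a nonempty subfamily of at most $d$ vectors that represents every member with coefficients in $[-1,1]$.

*Proof.* Choose from the family a basis of its span with largest absolute determinant, and apply Cramer's rule. If all members vanish, choose any one. ∎

**Lemma 2.** Let $M_t=CA^tB$ for $t\ge0$, where the matrices are real and $A$ is $n\times n$.

(a) $(t+1)\|M_t\|\le n\sum_{j=0}^{2t}\|M_j\|$.

(b) If $A$ is Schur stable and $r_k\ge0$ is summable, there are real vectors $v_k$ with $\|v_k\|=r_k$ and

$$\sum_k\|(M*v)_k\|\ge\frac1{4n}\sum_t\|M_t\|\sum_kr_k .$$

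*Proof.* (a) The powers $A^0,\dots,A^t$ span a space of dimension at most $n$. Remove spanners repeatedly until none of the powers remains. This takes at least $(t+1)/n$ rounds. A power $A^r$ removed in the last round is represented by the spanner of every round. After multiplication by $A^{t-r}$, each round gives $\|M_t\|\le\sum_j\|M_{j+t-r}\|$, where $j$ runs over its exponents. Sum over the rounds.

(b) Let $\hat M(\phi)=\sum_tM_t\mathrm e^{-\mathrm i\phi t}$ and $\beta=\max_\phi\|\hat M(\phi)\|$. The Hankel operator $(M_{i+j})$ has rank at most $n$ and norm at most $\beta$. The norms of the blocks on one diagonal sum to at most its nuclear norm, and two diagonals contain every $M_t$. Thus $\sum_t\|M_t\|\le2n\beta$.

Choose $\phi$ and a complex unit vector $u$ such that $a=\hat M(\phi)^*u$ has norm $\beta$. Then

$$\sum_k\|(M*v)_k\|\ge\Big|\sum_k(\mathrm e^{\mathrm i\phi k}a)^*v_k\Big| .$$

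Align all $v_k$ with the real parts of $\mathrm e^{\mathrm i\phi k}a$, or all with the imaginary parts. One of these choices gives at least $\frac\beta2\sum_kr_k$. ∎

## III. LOWER BOUNDS ON THE LOSS

In this section, we show that a safe formulation must carry one storage function per time scale, each affine in the radii. If the loss is small, these functions are linearly independent at some stage, which requires many radii.

### A. Pulse Patterns

Fix integers $L\ge1$ and $q\ge2$, and let $T=q^{2L-1}$. Write $d_0(k),\dots,d_{2L-2}(k)$ for the base-$q$ digits of $k\in[0,T)$, starting with the least significant. For $\omega\in\Omega=\{0,\dots,q-1\}^L$, define

$$\chi_k(\omega)=\begin{cases}1&\text{if }d_{2l}(k)=\omega_l\text{ for all }0\le l<L,\\0&\text{otherwise.}\end{cases}\tag{5}$$

Call an interval *aligned* if its left endpoint is a multiple of its length. For $0\le l<L$, a *slot* of level $l$ is an aligned interval of length $q^{2l}$. A *frame* of level $l$ is one of length $q^{2l+1}$, so it consists of $q$ slots.

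Each pattern has at most $q^l$ pulses in a frame of level $l$. It has a pulse in a slot $S$ of level $l$ exactly when $\omega_l,\dots,\omega_{L-1}$ match the corresponding digits of $S$, and then it has $q^l$ pulses there. We write $\langle\cdot\rangle_S$ for the average over these patterns.

### B. Independence of Storage Functions

**Lemma 3.** Let $M\ge1$ and $q\ge1100L^3M$. Suppose that each frame $I=[a,b)$ of each level $l$ carries functions $U^I_a,\dots,U^I_b:\Omega\to[0,M]$ with

$$U^I_{k+1}-U^I_k\ge q^{-l}\chi_k,\qquad k\in I .$$

Let $W_0\le\dots\le W_T$ be functions on $\Omega$ whose averages lie in $[1,1+1/q]$. Then, for some $k<T$, the function $W_k$ and the $L$ functions $U_k^I$ with $I\ni k$ are linearly independent.

*Proof.* Let $S_l(k)$ and $I_l(k)$ be the slot and frame of level $l$ that contain $k$. Write $U^l$ for the functions of $I_l(k)$, and put $U^L=W$. For $J=[a,b)$, let $U^l(J)=U^l_b-U^l_a$. Define

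$$\rho_l(k)=\langle U^l(S_l(k))\rangle_{S_l(k)}\in[1,M]\quad(l<L),\qquad \rho_L(k)=1,$$

$$D_{lj}(k)=\langle U^j(I_l(k))\rangle_{S_l(k)}\big/\rho_j(k)\ge0\quad(l<j\le L).$$

*Step 1: slow functions change little on most fast frames.* We claim that the average of $D_{lj}$ over $k$ is at most $q^{l-j}$.

Let $j<L$ and fix a slot $S$ of level $j$. Draw $k$ uniformly from $S$, and then draw $\omega$ uniformly among the patterns with a pulse in $S_l(k)$. This makes $\omega$ uniform among the patterns with a pulse in $S$. Given $\omega$, the digits $d_{2l+1},d_{2l+3},\dots,d_{2j-1}$ of $k$ remain independent and uniform. So $I_l(k)$ is uniform among $q^{j-l}$ disjoint subintervals of $S$. Since $U^j$ is nondecreasing in time, the claim follows.

For $j=L$, use $[0,T)$ in place of $S$. There are $q^{L-1-l}$ subintervals, and the total average increase of $W$ is at most $1/q$. This proves the claim.

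Call $k$ *good* if

$$\sum_{j>l}(q/2)^{j-l}D_{lj}(k)\le2L\qquad\text{for all }l<L. \tag{6}$$

Each left-hand side has average at most one. By Markov's inequality, at least half of all times are good.

*Step 2: each linear relation has a dominant level.* Set $\varepsilon=1/(16L)$ and $\theta=1+M/\varepsilon$. The hypothesis on $q$ gives $4L\theta/q\le\varepsilon$.

Suppose that a nontrivial relation $\sum_ja_jU_k^j=0$ exists at every $k$. Let the *dominant level* $l$ maximize $|a_l|\rho_l(k)\theta^{-l}$. Then

$$U_k^l=\sum_{j\ne l}b_{kj}U_k^j,\qquad |b_{kj}|\le\theta^{j-l}\rho_l(k)/\rho_j(k). \tag{7}$$

The terms with $j<l$ have total absolute value at most $\rho_l(k)M/(\theta-1)=\varepsilon\rho_l(k)$. In particular $l\ne L$, because $W_k$ has average at least one.

For some $l<L$, a fraction at least $1/(2L)$ of all times are therefore good with dominant level $l$. Hence some frame $I=[a,b)$ of level $l$ contains $p\ge q/(2L)$ such times $k_1<\dots<k_p$ in distinct slots $S^1,\dots,S^p$ of level $l$.

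*Step 3: there cannot be so many slots.* Put

$$r_i=\rho_l(k_i),\qquad X_{iv}=\langle U^I_{k_i}\rangle_{S^v},\qquad \xi_v=(\langle U_a^j\rangle_{S^v})_{j>l},\qquad \beta_i=(b_{k_ij})_{j>l}.$$

For $j>l$, both $I_j(k)$ and $\rho_j(k)$ are constant on $I$. By (6) and (7),

$$\sum_{j>l}|b_{k_ij}|\langle U^j_{k_i}-U^j_a\rangle_{S^v}\le r_i\sum_{j>l}\theta^{j-l}D_{lj}(k_v)\le\frac{4L\theta}{q}r_i\le\varepsilon r_i .$$

Adding the terms with $j<l$, we obtain

$$|X_{iv}-\beta_i^T\xi_v|\le2\varepsilon r_i\qquad\text{for all }i,v. \tag{8}$$

Let $V$ index a spanner of $\xi_1,\dots,\xi_p$, so $|V|\le L$. For $1<i<p$, the slot $S^i$ lies between $k_{i-1}$ and $k_{i+1}$. Since $X_{iv}$ is nondecreasing in $i$, two applications of (8) give

$$
\begin{aligned}
r_i&\le X_{i+1,i}-X_{i-1,i}\\
&\le\sum_{v\in V}|(\beta_{i+1}-\beta_{i-1})^T\xi_v|+2\varepsilon(r_{i-1}+r_{i+1})\\
&\le\sum_{v\in V}(X_{i+1,v}-X_{i-1,v})+\tfrac14(r_{i-1}+r_{i+1}).
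\end{aligned}
$$

Let $\Sigma=\sum_{1<i<p}r_i$. Summing and telescoping yields $\Sigma\le2LM+\frac12(\Sigma+M)$. Thus $p-2\le\Sigma\le5LM$, which contradicts $p\ge550L^2M$. ∎

### C. Application to Tube Formulations

Consider, with $K=K_R=0$, the system

$$x_{k+1,l}=\Big(1-\frac1{T_l}\Big)x_{k,l}+\frac{\delta_ku_k}{F_l},\quad 0\le l\le m,\qquad |\delta_k|\le1, \tag{9}$$

subject to $\|x_k\|_\infty\le1$ and $|u_k|\le1$, where $T_l$ and $F_l$ are positive integers. It satisfies Assumption 1 with $\gamma=0$. The next lemma uses linear programming duality in the manner of Yannakakis [12].

**Lemma 4.** Let $\chi(\omega)\in\{0,1\}^N$, $\omega\in\Omega$, be finitely many sequences. Suppose that, for every $l$, each has at most $F_l$ ones in every aligned interval of length $T_l$. Let a safe formulation for (9) with $m$ radii have loss $\kappa$.

Then there are vectors $\alpha_k(\omega)\in\mathbb R^m$ with the following property. Each aligned interval $I=[a,b)\subseteq[0,N)$ of length $T_l$ carries functions $U^I_a,\dots,U^I_b:\Omega\to[0,11\kappa]$ with

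$$U^I_{k+1}-U^I_k\ge\chi_k/F_l,\qquad k\in I .$$

For $k\in I$, the function $U^I_k$ is affine in $\alpha_k$. It can be taken linear if the formulation is scalable.

*Proof.* Any interval of length $T_l$ contains at most $2F_l$ pulses of $\chi(\omega)$. The plan $x_0=0$, $\nu=\chi(\omega)/4$ therefore gives $|x_{k,l}|\le\frac12\sum_{j\ge0}\mathrm e^{-j}<1$, and it belongs to $\mathbb P$. So $\chi(\omega)/(4\kappa)$ is accepted, with some radii $\alpha_k(\omega)$. Note that $z_k=0$ for all plans with $x_0=0$.

Consider weights $p_k(\omega)\ge0$, $0\le k<b$, such that

$$\sum_\omega p_k(\omega)=1,\qquad \sum_\omega\big(p_{k-1}(\omega)-p_k(\omega)\big)\alpha_k(\omega)=0\quad(k\ge1). \tag{10}$$

Constant weights are feasible. Extend the weights by $p_k=p_{b-1}$ for $k\ge b$, and mix the solutions of (3) at stage $k$ with weights $p_k$. By (10), consecutive stages agree on their common radii. Hence the plan $\nu_k=\sum_\omega p_k(\omega)\chi_k(\omega)/(4\kappa)$ is accepted. Take $\delta_k\equiv1$. Since $x_{b,l}\le1$ and $(1-1/T_l)^{T_l-1}\ge1/\mathrm e$,

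$$F_l^{-1}\sum_{k\in I}\sum_\omega p_k(\omega)\chi_k(\omega)\le4\mathrm e\kappa\le11\kappa. \tag{11}$$

By duality, there are scalars $c_k$ with $\sum_kc_k\le11\kappa$ and vectors $\mu_k$ with $\mu_0=\mu_b=0$ such that

$$c_k+\mu_{k+1}^T\alpha_{k+1}(\omega)-\mu_k^T\alpha_k(\omega)\ge\mathbf 1_I(k)\chi_k(\omega)/F_l,\qquad 0\le k<b .$$

Take $U_k^I=\mu_k^T\alpha_k+\sum_{j<k}c_j$. These functions increase from zero to at most $11\kappa$ and have the required increments.

If the formulation is scalable, keep the normalization in (10) only for $k=b-1$. The mixed points still lie in the cones $\mathbb K_k$, and the mixed final radius satisfies $\varphi_b\le1$. So (11) follows from Definition 2. The dual now has $c_k=0$ for $k<b-1$, which makes $U_k^I$ linear for $k<b$. ∎

**Theorem 1 (Lower bounds).** Let $N\ge2$.

(a) For each $m\ge0$, there is a system (9) on which every safe formulation with $m$ radii and loss $\kappa$ satisfies

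$$\kappa\ge10^{-5}(m+1)^{-3}N^{1/(2m+1)}.$$

(b) For each $m\ge1$, there is a system (9) on which every safe scalable formulation with $m$ radii and loss $\kappa$ satisfies

$$\kappa\ge10^{-5}m^{-3}(N/\log N)^{1/(2m)}.$$

*Proof.* In (a), let $L=m+1$ and $q=\lfloor N^{1/(2m+1)}\rfloor$. In (b), let $L=m$ and $q=\lfloor(N/(6\log N))^{1/(2m)}\rfloor$. In both cases it suffices to prove $q<12100L^3\kappa$. This is trivial for $q<12100$. Otherwise, suppose that it fails, and put $M=11\kappa$.

(a) Take $T_l=q^{2l+1}$ and $F_l=q^l$, and pad the patterns (5) with zeros. Apply Lemma 4, and then Lemma 3 with $W\equiv1$. We obtain $m+2$ linearly independent affine functions of $\alpha_k\in\mathbb R^m$, which is impossible.

(b) Let $T=q^{2m-1}$ and $R=1+q\lceil4\log q\rceil\le6q\log q$, so that $RT\le N$. Repeat each pattern (5) for $R$ periods and pad with zeros. Take $T_l=q^{2l+1}$ and $F_l=q^l$ for $l<m$, together with $T_m=RT$ and $F_m=Rq^{m-1}$.

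Consider the functions that Lemma 4 attaches to $[0,RT)$. Their average over $\Omega$ is at least $1/R$ at time $T$ and at most $M\le q$ at time $RT$. On the other hand,

$$(1+1/q)^{R-1}/R\ge q^4/R>q .$$

So in some period after the first, this average grows by a factor at most $1+1/q$. Divide the functions by their average at the start of that period, and use them as $W$ in Lemma 3. We obtain $m+1$ linearly independent linear functions of $\alpha_k\in\mathbb R^m$, again a contradiction. ∎

**Remark 2.** In (9), the input acts only through the uncertainty, so no gain can move the nominal poles. Replacing $\delta_ku_k$ by $(1+\delta_k)u_{k,1}-u_{k,2}$ gives a controllable system with two opposed actuators. Theorem 1 holds for it with the same zero gains, by restriction to plans with $\nu_{k,1}=\nu_{k,2}$.

## IV. ORDER-OPTIMAL TUBE FORMULATIONS

In this section, Assumption 1 holds. We start from the convolution bound of [2], show what exact feasibility implies about its kernel, and then compress it into $m$ radii.

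Let $C_0^R$ be $\sqrt n$ times the matrix formed by a spanner of the rows of $H$. Then

$$\|He\|_\infty\le\|C_0^Re\|\le n\|He\|_\infty .$$

We treat $y_{k,0}=C_0^Re_k$ as an extra output, with $\bar y_{k,0}=0$ and $B_0=0$. This adds a row and a zero column to $G(t)$ and preserves Assumption 1. For $1\le i\le s$, define

$$\eta_{k,i}=\|\bar y_{k,i}\|,\qquad g_i(t)=\sum_{d\ge1}(G^{*d})_{0i}(t),$$

where $G^{*d}$ is the $d$-fold convolution. We regard $g(t)$ as a row and $\eta_k$ as a column, and all signals vanish at negative times. Iterating the triangle inequality in (2) gives

$$\|He_k\|_\infty\le\sum_{t\ge1}g(t)\eta_{k-t}. \tag{12}$$

**Lemma 5.** Let $\Lambda=\big(16n(s+2)/(1-\gamma)\big)^{2s+2}$. For every plan in $\mathbb P$, every $i,t\ge1$ and every finite interval $J$,

$$\Big(t\,g_i(t)+\sum_{j\le t}g_i(j)\Big)\sum_{k\in J}\eta_{k,i}\le\Lambda\max(t,|J|). \tag{13}$$

*Proof.* We may assume $a=\min J\ge0$. Set

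$$T=\max(t,|J|),\qquad\lambda=1-\frac1{2T},\qquad c=\frac{1-\gamma}{s+2},\qquad\varepsilon=\frac c{16n},$$

so that $\lambda^T\ge1/2$. We use only uncertainties that vanish before time $a$. For a signal $v$, let $|v|=\sum_{k\ge a}\lambda^{k-a}\|v_k\|$. In this proof, $y_i$ denotes the signal $(y_{k,i})_k$. Put

$$\hat G=\sum_j\lambda^jG(j),\qquad b_i=|\bar y_i|,\qquad \mu=(I-\hat G)^{-1}b .$$

As in (12), $|y_i|\le\mu_i$ for all such uncertainties. If $\mu_0=0$, the left side of (13) vanishes. Otherwise, discard the indices with $\mu_i=0$ and set $P_{ij}=\hat G_{ij}\mu_j/\mu_i$. Then $P$ has spectral radius at most $\gamma$, and $\sum_jP_{ij}+b_i/\mu_i=1$.

*Step 1: a path from the output to a source.* Starting at $0$, follow all edges $i\to j$ with $P_{ij}\ge c$. Some reachable index has $b_i\ge c\mu_i$. Otherwise, the principal submatrix on the reachable indices would have all row sums at least $1-(s+1)c>\gamma$. Hence there is a simple path $0=i_0,i_1,\dots,i_d$ of such edges, with $d\le s$ and $b_{i_d}\ge c\mu_{i_d}$.

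*Step 2: exciting the path.* We claim that for $r=d,\dots,0$, some uncertainty of norm at most $\varepsilon$, supported on the blocks $i_{r+1},\dots,i_d$, gives

$$|y_{i_r}|\ge c\,\varepsilon^{2(d-r)}\mu_{i_r}.$$

For $r=d$, take $\Delta=0$. Suppose that $\Delta$ works for some $r\ge1$, and write $j=i_r$ and $i=i_{r-1}$. Let $\mathcal G_{ij}$ denote convolution with $C_i^RA_R^{t-1}B_j$. Lemma 2(b), applied to $\lambda A_R$, provides a signal $v$ on $k\ge a$ with

$$\|v_k\|=\varepsilon\|y_{k,j}\|,\qquad |\mathcal G_{ij}v|\ge\hat G_{ij}|v|/(4n).$$

Block $j$ of $\Delta$ is zero. Obtain $\Delta'$ by changing it so that $\Delta'_{k,j}y_{k,j}=v_k$ and $\|\Delta'_{k,j}\|\le\varepsilon$. The difference $\zeta=y'-y$ of the two responses satisfies

$$\zeta=\mathcal G\Delta'\zeta+\mathcal G_{\cdot j}v .$$

In the norm $\max_l|\zeta_l|/\mu_l$, the operator $\mathcal G$ has norm at most one. So $\zeta$ has norm at most $2|v|/\mu_j$, and

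$$\frac{|\zeta_i|}{\mu_i}\ge\Big(\frac{P_{ij}}{4n}-2\varepsilon\Big)\frac{|v|}{\mu_j}\ge2\varepsilon^2\frac{|y_j|}{\mu_j}.$$

Therefore $\Delta$ or $\Delta'$ works for $r-1$, which proves the claim.

A plan in $\mathbb P$ has $\|\bar h_k\|_\infty\le1$ and $\|He_k\|_\infty\le2$, so $|y_0|\le4nT$. The case $r=0$ now gives $\mu_0\le4nT/(c\,\varepsilon^{2s})$.

*Step 3: pointwise bounds on the kernel.* In each term of $G^{*d}(t)$, write $t=t_1+\dots+t_d$ and apply Lemma 2(a) to $t_rG(t_r)$. For every $d\ge1$, this gives entrywise

$$t\,G^{*d}(t)\le nd\sum_{j\le2t}G^{*d}(j)\le4nd\,\hat G^d .$$

Since $\sum_dd\,\hat G^db\le(I-\hat G)^{-1}\mu$, it follows that

$$t\,g_i(t)b_i\le4n\mu_0\sum_j\big((I-P)^{-1}\big)_{0j}.$$

The matrix $P$ is substochastic, so each summand is an expected number of visits to $j$. It is largest when the chain starts at $j$, where it equals $\sum_{d\ge0}(P^d)_{jj}\le1/(1-\gamma)$. Thus $t\,g_i(t)b_i\le4n\mu_0/c$.

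Finally, $\sum_{j\le t}g_i(j)b_i\le2\mu_0$ and $\sum_{k\in J}\eta_{k,i}\le2b_i$. The left side of (13) is therefore at most $12n\mu_0/c\le\varepsilon^{-2s-2}T=\Lambda T$. ∎

Let $g_i^*(t)=\sup_{j\ge t}g_i(j)$, which is finite by Assumption 1. For plans in $\mathbb P$, Lemma 5 implies

$$g_i^*(t)\sum_{k\in J}\eta_{k,i}\le\Lambda\max(1,|J|/t). \tag{14}$$

We next let one radius serve all delays within a factor $q$ of its time constant. Each radius acts as a leaky-bucket counter, similar to those of network calculus [17]. For an integer $q\ge2$, set $\tau_l=q^{2l}$, $\lambda_0=0$, and $\lambda_l=2^{-1/\tau_l}$ for $l\ge1$. Consider

$$\alpha_{0,l}=0,\qquad\alpha_{k+1,l}\ge\lambda_l\alpha_{k,l}+c_l\eta_k, \tag{15}$$

where the row $c_l$ has entries

$$c_{l,i}=\max_{\tau_l/q<t\le q\tau_l}\sqrt{qt/\tau_l}\;g_i^*(t). \tag{16}$$

Since $\lambda_0=0$, the variable $\alpha_{k+1,0}$ is local to stage $k$ and is not a radius.

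**Lemma 6.** Every solution of (15)–(16) satisfies

$$\sum_{\tau_l/q<t\le q\tau_l}g^*(t)\eta_{k-t}\le6\max_{0\le r<q}\alpha_{k-r\tau_l,\,l}.$$

For a plan in $\mathbb P$, the solution with equality satisfies $\alpha_{k,l}\le2s\Lambda q$.

*Proof.* By (15), $\sum_{t=1}^{\tau_l}c_l\eta_{k-t}\le2\alpha_{k,l}$. Group the delays into the intervals $(r\tau_l,(r+1)\tau_l]$. On the stated range, (16) gives $g^*(t)\le c_l$ for $r=0$ and $g^*(t)\le c_l/\sqrt{qr}$ for $r\ge1$. These weights sum to at most $3$, which proves the first claim.

For $|J|\le\tau_l$, (14) and (16) give $c_l\sum_{k\in J}\eta_k\le s\Lambda q$. Consecutive intervals of length $\tau_l$ enter $\alpha_{k,l}$ with weights at most $1,\frac12,\frac14,\dots$, which proves the second. ∎

The nominal trajectory and the times beyond the horizon are handled by

$$\|\bar h_k\|_\infty\le\tfrac13\quad(k\ge0),\qquad\sum_{j=N}^{k-1}g(k-j)\eta_j\le\tfrac13\quad(k>N). \tag{17}$$

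The conditions with $k\ge N$ involve only $z_N$ and define a convex terminal set.

**Lemma 7.** Every plan in $\mathbb P/(18ns\Lambda)$ satisfies (17). Conversely, a plan belongs to $\mathbb P$ if it satisfies (17) and

$$\sum_{t\ge1}g^*(t)\eta_{k-t}\le\tfrac13,\qquad k\le N. \tag{18}$$

*Proof.* Take a plan in $\mathbb P$, so that $\|\bar h_k\|_\infty\le1$, and let $k=N+T$. By (14), the terms in (17) with $k-j\ge T/2$ contribute at most $2s\Lambda$. For the other terms, Lemma 2(a) applied to $\bar A$ gives

$$\eta_{j,i}\le\frac{2n}T\sum_{r\in[N,N+2T)}\eta_{r,i}.$$

By (13), they contribute at most $4ns\Lambda$. The sum is thus at most $6ns\Lambda$, and the first claim follows by scaling.

For the converse, note that $g(k-j)\le g^*(N-j)$ whenever $j<N\le k$. Hence (12), (17) and (18) give $\|He_k\|_\infty\le2/3$ for all $k$. ∎

These lemmas yield formulations that match Theorem 1.

**Theorem 2 (Matching formulations).** Let Assumption 1 hold, let $N\ge2$, and put $\Gamma=10^3ns\Lambda$.

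(a) For each $m\ge0$, there is a formulation with $m$ radii, $\mathbb T\subseteq\mathbb P$, and loss $\Gamma(m+1)N^{1/(2m+1)}$.

(b) For each $m\ge1$, there is a scalable formulation with $m$ radii, $\mathbb T\subseteq\mathbb P$, and loss $\Gamma(m+1)(N/\log N)^{1/(2m)}$.

*Proof.* (a) Take $q=\lceil N^{1/(2m+1)}\rceil$. Impose (17) and, for $0\le l\le m$, impose (15)–(16) together with

$$\alpha_{k+1,l}\le\frac1{18(m+1)} .$$

The delay ranges in Lemma 6 cover $[1,N]$. So (18) holds and $\mathbb T\subseteq\mathbb P$. By Lemmas 6 and 7, the formulation has loss $\max\{18ns\Lambda,\,36(m+1)s\Lambda q\}$, which is within the stated bound.

(b) Take $q=\lceil3(N/\log N)^{1/(2m)}\rceil$. Since $N/\log N\ge N^{1/3}$, we have $\tau_m\log q\ge9^mN/(6m)\ge N$. Keep (15)–(16) for $l<m$. For $l=m$, use (15) with

$$c_{m,i}=\max_{\tau_m/q<t\le N}2^{t/\tau_m}g_i^*(t),$$

taken as zero if the range is empty. Add the inequalities $\alpha_{k+1,m}\ge\alpha_{k+1,l}$ for all $l<m$. These homogeneous conditions define the cones $\mathbb K_k$.

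The delays above $\tau_m/q$ contribute at most $\alpha_{k,m}$ to the left side of (18). For $l<m$ and $r<q$, we have

$$\alpha_{k-r\tau_l,\,l}\le\alpha_{k-r\tau_l,\,m}\le2\alpha_{k,m}.$$

By Lemma 6, the left side of (18) is thus at most $\varphi_k(\alpha_k):=(12m+1)\alpha_{k,m}$. Impose $\varphi_k(\alpha_k)\le1/3$ and (17). By (12) and Lemma 7, the formulation is scalable and $\mathbb T\subseteq\mathbb P$.

Now take a plan in $\mathbb P$. For $\tau_m/q<t\le N$, the choice of $q$ gives $2^{t/\tau_m}\max(1,\tau_m/t)\le2q$. By (14), as in Lemma 6, the equality solution of (15) for $l=m$ is at most $4s\Lambda q$. Adding $2s\Lambda q$ to it for $k\ge1$ preserves (15) and makes it dominate the equality solutions for $l<m$. The formulation therefore has loss $\max\{18ns\Lambda,\,18(12m+1)s\Lambda q\}$, which is within the stated bound. ∎

**Corollary 1.** Fix $m$, $n\ge m+1$, $s\ge1$ and $\gamma\in[0,1)$. Consider the systems of order at most $n$, with at most $s$ blocks, that satisfy Assumption 1. In the worst case over this class, the best loss of a safe formulation with $m$ radii is

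$$\Theta\big(N^{1/(2m+1)}\big).$$

For $m\ge1$, the corresponding value for safe scalable formulations is

$$\Theta\big((N/\log N)^{1/(2m)}\big).$$

*Proof.* Combine Theorems 1 and 2. ∎

**Remark 3.** If $K_R=K$ is the guaranteed cost gain, the objective of [1] does not involve the tube and can be kept unchanged. If the outputs $y_{k,i}$ are also scalar, the stage constraints above are polyhedral. The terminal set is the unit ball of a seminorm. Applying the argument of Lemma 1 to its polar gives an inner polyhedron with at most $2n$ facets, within a factor $n$. Both orders are then attained by quadratic programs.

## V. ANALYTICAL EXAMPLE

In this section, we compare the T-GCMPC with a non-scalable formulation on a system where the constants are moderate.

### A. Investigated System

Take (9) with two states and

$$T_0=q,\qquad F_0=1,\qquad T_1=N=qR,\qquad F_1=R,$$

where $q,R\ge2$ are integers. This is the form used in Theorem 1(b) for $m=1$. Its poles are $p_0=1-1/q$ and $p_1=1-1/N$. We consider plans with $x_0=0$.

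### B. Controller Comparison

Consider the one-radius formulation

$$\alpha_0=0,\qquad p_0\alpha_k+|\nu_k|\le\alpha_{k+1}\le1. \tag{19}$$

These conditions are necessary, because the smallest $\alpha_k$ is the worst-case value of $|x_{k,0}|$. They are also sufficient, since

$$R|x_{k,1}|\le\alpha_k+(p_1-p_0)\sum_{j<k}p_1^{k-1-j}\alpha_j\le\alpha_k+R-1 .$$

So (19) is exact for these plans. Its cross-section is a scaled rectangle plus a fixed segment.

For the T-GCMPC (4), the invariance condition of [1] forces $p_1^2\le a_\alpha\le1$. Let $\beta=1-1/\mathrm e$. A unit input held for $q$ steps can drive $x_{q,0}$ to at least $\beta q$, while the smallest radius is at most $\sqrt{a_\sigma q}$. Since the tube is valid at every scale, $h\sqrt{a_\sigma}\ge\beta\sqrt q$.

Now apply one pulse of height $\beta$ every $q$ steps. This plan satisfies (19), but (4) gives

$$h\alpha_N\ge h\sqrt{a_\sigma R}\;\beta\,p_1^{N-1}\ge\beta^2\mathrm e^{-1}\sqrt N>0.14\sqrt N .$$

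Whatever its ellipsoid, the T-GCMPC must therefore shrink this plan by more than $0.14\sqrt N$. For suitable $q$ and $R$, Theorem 1(b) shows that any other scalable one-radius tube still loses order $\sqrt{N/\log N}$.

## VI. CONCLUSION

We determined the worst-case growth with the horizon of the conservativeness of fixed-gain convex tube formulations with $m$ radii. Under an $\ell_1$ small-gain condition, and for a fixed order of at least $m+1$ and a fixed number of blocks, it is $N^{1/(2m+1)}$ in general and $(N/\log N)^{1/(2m)}$ for scalable tubes. Changing the cross-section of the T-GCMPC thus leaves a loss of order $\sqrt{N/\log N}$, while a non-scalable formulation with one radius reaches $N^{1/3}$ and no further.

The lower bounds concern the set of plans rather than its projection on the initial state, and their constants are not optimized. We have not addressed recursive feasibility of the new formulations. Further questions are the effect of optimizing the gains online and whether the exponential dependence of $\Lambda$ on the number of blocks can be removed.
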